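# Minimax reconstruction of intermittent incompressible flows in white noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded solution of the incompressible Euler or Navier–Stokes equations on the $d$-torus, $d=2,3$, is observed in space-time white noise of size $\varepsilon$. No regularity in time is assumed. Its spatial structure functions are assumed to obey power-law upper bounds, with Frisch–Parisi (Legendre) spectrum $d(H)$ and exponents $0<H<1/2$. We construct a causal estimator that uses the viscosity but not the spectrum. For $\pi\ge2$, its $L^\pi$-risk is at most $\varepsilon^{2v}$ up to logarithms, uniformly over viscosities in $[0,1]$, where

$$v=\min_H\frac{H+(d-d(H))/\pi}{H+d+1}.$$

For unconstrained multifractal functions of $d+1$ variables, the denominator is $2H+d+1$.

At zero viscosity, $v$ is the minimax exponent for every such spectrum, once an arbitrarily small relative error is allowed in the equation. It is also minimax over exact unforced weak solutions of the three-dimensional Euler equations, with no energy inequality imposed, in two cases: when all exponents are below $1/5$, and when they are below $1/3$ and a condition holds that is automatic for $\pi\le3$. The exponent of the $L^2$ metric entropy of these inviscid classes follows.

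*Keywords:* turbulence; intermittency; Frisch–Parisi formalism; data assimilation; minimax rate.

*Mathematics Subject Classification:* 62G05; 62G20; 35Q31; 76F02.

# 1 Introduction

We wish to recover the velocity field $u$ of an incompressible fluid on $\Omega=\mathbb T^d\times(-1,1)$, where $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $d\in\{2,3\}$. The data are

$$Y_\varepsilon=u+\varepsilon\dot W,\tag{1.1}$$

where $\dot W$ is a standard $\mathbb R^d$-valued Gaussian white noise on $\Omega$ and $\varepsilon\to0$. The field satisfies, in the sense of distributions,

$$\partial_tu+\mathcal P\operatorname{div}(u\otimes u)-\nu\Delta u=F,\qquad\operatorname{div}u=0.\tag{1.2}$$

Here $\mathcal P$ is the Leray projector and $\nu\in[0,1]$ is a known viscosity. The term $F$ is either zero or an unknown force of controlled size. We look for bounds that do not deteriorate as $\nu\to0$.

## 1.1 Multifractal flows

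The regularity of a turbulent flow is described by its structure functions:

$$\int_\Omega|u(x+y,t)-u(x,t)|^p\,dx\,dt\lesssim|y|^{p\,s(1/p)}.\tag{1.3}$$

Kolmogorov's theory predicts $s\equiv1/3$. Measurements show that $s$ is not constant, a phenomenon called intermittency. Frisch and Parisi interpreted it through the scaling symmetries of the Euler equations [6]. Eddies of size $\ell$ and amplitude $\ell^H$ fill a fraction $\ell^{d-d(H)}$ of the volume, where $d(H)$ is a Legendre transform of the exponents in (1.3).

Gloter and Hoffmann [8], whose first motivating example is turbulence, found the minimax rate for denoising a multifractal function. For a function of $d+1$ variables whose singularities have codimension $d-d(H)$, their rate is $\varepsilon^{2v_0}$ up to logarithms, with

$$v_0=\min_H\frac{H+(d-d(H))/\pi}{2H+d+1}.\tag{1.4}$$

Their signals obey no evolution equation. We determine what becomes of (1.4) when the signal is a flow.

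A heuristic argument suggests the answer. An eddy of size $\ell$ and amplitude $a$ is swept past a fixed point in a time of order $\ell$. It keeps its identity for the longer turnover time $\ell/a$ [18]. An observer who follows it collects a squared $L^2$-norm of order $a^2\ell^d\cdot\ell/a=a\ell^{d+1}$. For $a=\ell^H$, the eddy is therefore invisible when $\ell^{H+d+1}\le\varepsilon^2$, and $H+d+1$ should replace $2H+d+1$.

Three obstacles stand between this argument and a proof. The frame in which to follow an eddy is given by the unknown $u$. The turnover time varies from point to point, and (1.3) controls it only on average. Finally, quadratic loss turns out to be governed by an order $p<2$, too low for (1.3) to control the nonlinear term of (1.2) directly.

## 1.2 Earlier work

Nickl and Titi [15] give statistical guarantees for data assimilation in the two-dimensional Navier–Stokes equations, for smooth solutions at fixed viscosity. Reconstruction of turbulent flows from noisy data is studied with observers in [21] and numerically in [22]. We know of no earlier result relating the optimal rate for an intermittent flow to its spectrum. Bounds such as (1.3), uniform in $\nu$, are a standard hypothesis of the mathematical theory of turbulence (see the survey [4]), and they are a hypothesis here too.

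Isett [9], building on [3], proved that a uniformly Hölder Euler flow evolves on the turnover time when it is viewed along its coarse-scale flow. Lemma 5.1 below is a local form of that principle. The use of the volume-preserving flow of a mollified velocity to turn integral bounds into bounds along trajectories goes back to Vasseur [20]. Our propagation of smallness is in the spirit of [2]. Averaging along trajectories is used in turbulence modelling [14], and our estimator adapts to the local scale as Lepski-type rules do [13]. The lower bounds rely on the constructions of Gavrilov [7], Isett and Oh [11] and Isett [10].

## 1.3 Organisation and results of the paper

Section 2 defines the classes of flows. Section 3 describes the estimator, which alternates between averaging the data in a moving frame and updating that frame. Theorem 3.1 bounds its risk, Theorem 3.2 gives the lower bounds, and Theorem 3.5 expresses the exponent through the spectrum. Section 4 treats the classical scaling laws and deduces the metric entropy.

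The proofs are in Section 5. The central estimate is Proposition 5.2, which bounds the volume of the set where a flow changes faster than a prescribed turnover time. Two auxiliary results are in Section 6.

# 2 Multifractal formalism and flow estimation

Throughout, $D=d+1$. Functions on $\mathbb T^d$ are viewed as periodic functions on $\mathbb R^d$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $|A|$ for the Lebesgue measure of a set $A$.

## 2.1 Scaling functions and spectra

**Definition 2.1.** *A function $s:[0,1]\to(0,1/2)$ is admissible if it is non-decreasing, concave and $d$-Lipschitz. Its spectrum is*

$$d(H)=\inf_{p\ge1}\{pH-p\,s(1/p)+d\},\qquad s(0)\le H\le s(1).$$

This adapts the definition in [8], with the added restriction $s<1/2$. We use $d(H)$ only as a Legendre transform and make no claim about Hausdorff dimensions.

## 2.2 Classes of flows

Let $G_\rho$ be the Gaussian kernel of $e^{\rho^2\Delta}$ on $\mathbb R^d$, and write $f_\rho=G_\rho*f$ for convolution in space. For $V\in\mathbb R^d$, set

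$$E_\rho(x,t;V)=\int_{\mathbb R^d}\frac{|u(x+z,t)-V|^2}{(\rho+|z|)^{D}}\,dz,\qquad E_\rho(x,t)=\min_VE_\rho(x,t;V).$$

The quantity $E_\rho$ is the natural size of the inertial term at scale $\rho$, in a frame moving with the fluid (Lemma 5.1).

**Definition 2.2.** *Let $s$ be admissible, $r>0$, $\nu\in[0,1]$ and $\Lambda\ge0$. The class $\mathcal U=\mathcal U(s,r,\nu,\Lambda)$ consists of the solutions of (1.2) on $\Omega$ such that $\|u\|_\infty\le r$,*

$$\|u(\cdot+y,\cdot)-u\|_p\le r|y|^{s(1/p)}\qquad(y\in\mathbb R^d,\ 1\le p\le\infty),\tag{2.1}$$

*and, for every $\rho>0$, $F_\rho$ is a function satisfying*

$$|F_\rho|\le\Lambda(1+E_\rho)\quad\text{almost everywhere}.\tag{2.2}$$

For $\Lambda=0$, these are exact unforced solutions. For $\Lambda>0$, condition (2.2) allows a divergence-free stirring force bounded by $\Lambda$. It also allows a model error of relative size $\Lambda$, measured against $E_\rho$.

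# 3 Main result

The error is measured on $Q=\mathbb T^d\times(0,1)$. For $2\le\pi<\infty$, the risk and the weak risk of an estimator $\hat u$ are

$$\mathcal E_\pi(\hat u)=\sup_{u\in\mathcal U}\mathbb E\big[\|\hat u-u\|_{L^\pi(Q)}^\pi\big]^{1/\pi},\qquad
\mathcal E^w_\pi(\hat u)=\sup_{u\in\mathcal U}\sup_{b>0}b\,\mathbb E\big[\,|Q\cap\{|\hat u-u|>b\}|\,\big]^{1/\pi}.$$

Markov's inequality gives $\mathcal E_\pi^w\le\mathcal E_\pi$.

## 3.1 The moving-frame algorithm

Put $\eta=256\,\pi\,\varepsilon^2\log(1/\varepsilon)$. Define amplitudes, lengths and turnover times by

$$a_j=2^j\eta^{1/(2D+1)},\qquad\ell_j=(\eta/a_j)^{1/D},\qquad h_j=\ell_j/a_j,\qquad0\le j\le J,$$

where $J$ is the first index with $a_J\ge\log(1/\varepsilon)$. For small $\varepsilon$, all the $\ell_j$ and $h_j$ are at most $1$.

With $\rho_j(\tau)=(\ell_j^2+\nu\tau)^{1/2}$, the average of the data in the frame of velocity $V$ is

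$$\hat A_j(x,t;V)=\frac1{h_j}\int_0^{h_j}(G_{\rho_j(\tau)}*Y_\varepsilon)(x-\tau V,t-\tau)\,d\tau.$$

This is $Y_\varepsilon$ tested against a function in $L^2(\Omega)$. We take versions that are jointly measurable in $(x,t)$ and the noise.

At each $(x,t)\in Q$, start from $V_J=0$. For $j=J-1,\dots,0$, let

$$V_j=\text{a point of }V_{j+1}+a_j\{-2,-1,0,1,2\}^d\text{ nearest to }\hat A_j(x,t;V_{j+1}).$$

Set $\hat u_\varepsilon(x,t)=V_0$. The estimator uses $O(\log(1/\varepsilon))$ averages per point, and only data prior to time $t$. It does not depend on $s$, $r$ or $\Lambda$.

## 3.2 Upper bound

The critical order $p^\star$ is the solution of

$$s(1/p)=(d+1)\Big(\frac\pi p-1\Big).\tag{3.1}$$

The function $q\mapsto s(q)-D(\pi q-1)$ is strictly decreasing, positive at $1/\pi$ and negative at $1$. Hence $p^\star$ exists, is unique and lies in $(1,\pi)$. We put

$$s^\star=s(1/p^\star),\qquad v=\frac{s^\star}{s^\star+d+1}=1-\frac{p^\star}\pi.$$

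**Theorem 3.1.** *Let $s$ be admissible, $r>0$, $\Lambda\ge0$ and $\nu\in[0,1]$. For small $\varepsilon$, the following bounds hold.*

- *If $\pi>2$, then*
$$\mathcal E_\pi^w(\hat u_\varepsilon)\lesssim\big(\varepsilon^2\log\tfrac1\varepsilon\big)^{v},\qquad\mathcal E_\pi(\hat u_\varepsilon)\lesssim\big(\varepsilon^2\log\tfrac1\varepsilon\big)^{v}\big(\log\tfrac1\varepsilon\big)^{1/\pi}.$$
- *If $\pi=2$, then $\mathcal E_2(\hat u_\varepsilon)\lesssim(\varepsilon^2\log\frac1\varepsilon)^{v}(\log\frac1\varepsilon)^{3/2}$.*

*The constants and the range of $\varepsilon$ depend on $d,\pi,s,r,\Lambda$, but not on $\nu$. Of the bounds (2.1), only the one of order $p^\star$ is needed.*

## 3.3 Lower bound

Let $\alpha^\star\in[0,d]$ be the left derivative of $s$ at $1/p^\star$, and put $H^\star=s^\star-\alpha^\star/p^\star$. By concavity, $H^\star\in[s(0),s(1)]$ and

$$s(q)\le H^\star+\alpha^\star q,\qquad0\le q\le1.\tag{3.2}$$

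**Theorem 3.2.** *Let $s$ be admissible, $r>0$, $\pi\ge2$ and $\nu=0$. Consider the following cases.*

- *(i) $\Lambda>0$.*
- *(ii) $\Lambda=0$, $d=3$ and $s(1)<1/5$.*
- *(iii) $\Lambda=0$, $d=3$, $s(1)<1/3$ and $H^\star+\alpha^\star<1$.*

*In cases (i) and (ii), for small $\varepsilon$,*

$$\inf_{\hat u}\mathcal E^w_\pi(\hat u)\gtrsim\begin{cases}(\varepsilon^2\log\frac1\varepsilon)^{v}&\text{if }\alpha^\star>0,\\ \varepsilon^{2v}&\text{if }\alpha^\star=0.\end{cases}$$

*In case (iii), $\inf_{\hat u}\mathcal E_\pi^w(\hat u)\ge\varepsilon^{2v+o(1)}$. The infimum is over all estimators, causal or not.*

**Remark 3.3.** In cases (i) and (ii), with $\pi>2$ and $\alpha^\star>0$, the weak minimax risk is determined up to constants. The last condition in (iii) follows from the others when $\pi\le3$, because $H^\star+\alpha^\star=p^\star s^\star-(p^\star-1)H^\star<p^\star s^\star<1$.

**Remark 3.4.** The Euler flows used in (ii) and (iii) do not satisfy an energy inequality. We prove no lower bound for $\nu>0$, nor for $\Lambda=0$ and $s(1)\ge1/3$. The proof of (ii) applies whenever there is a nonzero $C^\beta$ Euler flow, $\beta\ge s(1)$, with velocity and pressure compactly supported in space and time. See [5] for spatially localised solutions with any exponent below $1/3$.

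## 3.4 Minimax rates and the Frisch–Parisi spectrum

**Theorem 3.5.** *For every admissible $s$ and every $\pi\ge2$,*

$$v=\min_{s(0)\le H\le s(1)}\frac{H+(d-d(H))/\pi}{H+d+1},\tag{3.3}$$

*and the minimum is attained at $H^\star$. In each case of Theorem 3.2,*

$$\inf_{\hat u}\mathcal E_\pi(\hat u)=\varepsilon^{2v+o(1)}.$$

Since $H\ge s(0)>0$, the exponent (3.3) is strictly larger than (1.4).

# 4 Examples and applications

In Sections 4.1–4.3 we take $d=3$.

## 4.1 Kolmogorov scaling

For $s\equiv1/3$, the rate is $\varepsilon^{2/13}$ up to logarithms, for every $\pi\ge2$. Formula (1.4) gives $\varepsilon^{1/7}$.

The value $s(1/3)=1/3$ is common to the usual intermittency models, because of Kolmogorov's four-fifths law. It corresponds to $\pi=13/4$ in (3.1). Thus boundedness and this single structure-function bound give the rate $\varepsilon^{2/13}$ in $L^{13/4}$, up to logarithms, however intermittent the flow is.

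## 4.2 The $\beta$-model

In this model [6], $s(q)=(1-\alpha)/3+\alpha q$, which is admissible for $0\le\alpha<1/4$. We find

$$v=\frac{1-\alpha+3\alpha/\pi}{13-\alpha}.$$

Intermittency improves the rate for $\pi<13/4$ and worsens it for $\pi>13/4$.

## 4.3 She–Lévêque scaling

The law $p\,s(1/p)=p/9+2(1-(2/3)^{p/3})$ of [17] is admissible. Numerically, $2v\approx0.161$ for $\pi=2$ and $2v\approx0.140$ for $\pi=6$, and $2v\to2/37$ as $\pi\to\infty$. These exponents are optimal at $\nu=0$ for every $\Lambda>0$.

For $13/4<\pi\le10$, we have $s^\star<1/3$ and $H^\star+\alpha^\star<1$. Replacing $s$ by $\min(s,\bar s)$ with $s^\star<\bar s<1/3$ leaves $v$ unchanged. For this truncated law, case (iii) shows that $v$ is optimal over exact unforced Euler flows.

## 4.4 Degrees of freedom

Paladin and Vulpiani [16] gave a heuristic multifractal count of the degrees of freedom of turbulence. The next result is a rigorous count in space-time. Let $\mathcal N(\delta)$ be the least number of $L^2(\Omega)$-balls of radius $\delta$, centred in $\mathcal U$, that cover $\mathcal U$.

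**Corollary 4.1.** *Let $s$ be admissible and $\nu=0$. Assume either that $\Lambda>0$, or that $\Lambda=0$, $d=3$ and $s(1)<1/3$. Then*

$$\lim_{\delta\to0}\frac{\log\log\mathcal N(\delta)}{\log(1/\delta)}=\max_{s(0)\le H\le s(1)}\frac{d(H)+1-H}{H+(d-d(H))/2}.$$

For $d=3$ and constant $s$, the limit is $(4-s)/s$. It tends to $11$ as $s\to1/3$, against $12$ for Hölder functions of four variables.

# 5 Proofs

## 5.1 Proof of Theorem 3.1

Fix $u\in\mathcal U$. In this subsection we write $p=p^\star$ and $s=s^\star$, so that

$$p>1,\qquad s<\tfrac12,\qquad p+ps/D=\pi,\qquad ps/D=\pi v.$$

**Preliminaries.** For $\rho,\lambda>0$ and $y\in\mathbb R^d$, put $m=\max(\rho,\lambda,|y|)$. Then

$$\rho+|z|\le\frac{2m}\lambda(\lambda+|z-y|)\qquad(z\in\mathbb R^d),\tag{5.1}$$

and consequently

$$E_\lambda(x+y,t;V)\lesssim(m/\lambda)^DE_\rho(x,t;V).\tag{5.2}$$

We have $G_\rho(z)+\rho|\nabla G_\rho(z)|\lesssim\rho(\rho+|z|)^{-D}$, and the right-hand side has bounded integral. The Cauchy–Schwarz inequality gives $|u_\rho-V|^2+\rho^2|\nabla u_\rho|^2\lesssim\rho E_\rho(\cdot\,;V)$. Choosing the minimising $V$, we get

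$$E_\rho\big(x,t;u_\rho(x,t)\big)\lesssim E_\rho(x,t),\qquad|\nabla u_\rho|^2\lesssim E_\rho/\rho.\tag{5.3}$$

By (1.2) and (2.2), $\partial_tu_\lambda$ is bounded for each $\lambda>0$. By the semigroup property, $t\mapsto u_\lambda(\cdot,t)$ is Lipschitz with values in every Sobolev space. Outside a null set of times, it is therefore differentiable for all $\lambda$ at once. By continuity, we may also assume that (2.2) holds at those times for all $x$ and all scales. This justifies the chain rules below.

**Lemma 5.1.** *For a constant vector $V$, let $N_\lambda^V=(\partial_t+V\cdot\nabla-\nu\Delta)u_\lambda$. For almost every $t$ and all $x,\lambda,V$,*

$$|N_\lambda^V|+\lambda|\nabla N_\lambda^V|+\lambda^2|\Delta N_\lambda^V|\lesssim1+E_\lambda(x,t;V).$$

*Proof.* Since $\operatorname{div}u=0$,

$$N_\lambda^V=F_\lambda-e^{\lambda^2\Delta}\mathcal P\operatorname{div}\big((u-V)\otimes(u-V)\big).$$

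The Oseen operator $e^{\lambda^2\Delta}\mathcal P\operatorname{div}$ is convolution on $\mathbb R^d$ with a kernel bounded by $C(\lambda+|z|)^{-D}$ [12, Chapter 11]. Together with (2.2), this bounds $|N_\lambda^V|$. For the derivatives, write $N_\lambda^V=G_{\lambda/\sqrt2}*N^V_{\lambda/\sqrt2}$, differentiate the Gaussian and use (5.2). $\square$

**Step 1: Coarse-scale trajectories.** Fix $\ell\le1$ and $a>0$ with $h=\ell/a\le1$, and put $\rho(\tau)=(\ell^2+\nu\tau)^{1/2}$. For $(x,t)\in Q$, solve on $[0,h]$

$$X'(\tau)=-Z(\tau),\qquad Z(\tau)=u_{\rho(\tau)}(X(\tau),t-\tau),\qquad X(0)=x.$$

The vector field is smooth in space and divergence-free. Hence, for each fixed $\tau$,

$$(x,t)\mapsto(X(\tau),t-\tau)\ \text{ is a volume-preserving injection of }Q\text{ into }\Omega.\tag{5.4}$$

Put

$$e(\tau)=E_{\rho(\tau)}(X(\tau),t-\tau),\qquad I(x,t)=\int_0^he(\tau)\,d\tau.$$

Since $\partial u_\rho/\partial(\rho^2)=\Delta u_\rho$, we have $Z'(\tau)=-N_{\rho(\tau)}^{Z(\tau)}(X(\tau),t-\tau)$. The growth of $\rho(\tau)$ thus absorbs the viscous term. Lemma 5.1 and (5.3) yield

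$$|Z'(\tau)|\lesssim1+e(\tau).\tag{5.5}$$

Let $L=1$ if $\pi>2$, and $L=1+\log_+(1/a)$ if $\pi=2$.

**Proposition 5.2.** *There is $\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $h\le\delta a$,*

$$|\{(x,t)\in Q:I(x,t)>\delta a\}|\le C_\delta\,L^2(\ell^s/a)^p.$$

*The constants do not depend on $u,\nu,a$ or $\ell$.*

Suppose first that $p\ge2$. Taking $V=u(x,t)$ and using Minkowski's inequality, we get for $\rho\ge\ell$

$$\|E_\rho\|_{p/2}\lesssim\int\frac{|z|^{2s}\,dz}{(\rho+|z|)^D}\lesssim\ell^{2s-1}.$$

By (5.4), $\|I\|_{L^{p/2}(Q)}\lesssim\ell^{2s}/a$, and Markov's inequality proves the proposition.

Steps 2–4 treat $1<p<2$. We introduce a weighted local norm of negative order. Its growth is controlled by $E_\rho$, and as long as it is small, it controls $E_\rho$ in turn by interpolation.

**Step 2: A norm of negative order.** Let $c_\lambda=\max(\lambda|\nabla u_\lambda|,\lambda^2|\Delta u_\lambda|)$. The two kernels involved have mean zero, so

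$$\|c_\lambda\|_p\lesssim\lambda^s,\qquad\|c_\lambda\|_\infty\lesssim1.\tag{5.6}$$

For $\rho\ge\ell$, and with $m=\max(\rho,\lambda,|y|)$ as before, define

$$\Gamma_\rho(x,t)=\sup_{y\in\mathbb R^d,\ \lambda>0}\Big(\frac\ell m\Big)^{1/2}\Big(\frac\lambda m\Big)^Dc_\lambda(x+y,t).$$

The same kernels are bounded by $C\lambda^{1/2}(\lambda+|z|)^{-d-1/2}$. By (5.1),

$$\Gamma_\rho(x,t)\lesssim\ell^{1/2}\int\frac{|u(x+z,t)-u(x,t)|}{(\rho+|z|)^{d+1/2}}\,dz.$$

Since $s<1/2$, Minkowski's inequality gives

$$\|\Gamma_\rho\|_p\lesssim\ell^{1/2}\rho^{s-1/2}\le\ell^s.\tag{5.7}$$

Put $g(\tau)=\Gamma_{\rho(\tau)}(X(\tau),t-\tau)$. We claim that

$$g(\tau)\le g(\tau')+C_1\int_\tau^{\tau'}(1+e(\theta))\,d\theta,\qquad0\le\tau\le\tau'\le h.\tag{5.8}$$

Fix $y$ and $\lambda$. Let $(\mathcal D,k)$ be $(\nabla,1)$ or $(\Delta,2)$. For $\theta\ge\tau$, set

$$\lambda(\theta)^2=\lambda^2+\nu(\theta-\tau),\qquad m(\theta)=\max(\rho(\theta),\lambda(\theta),|y|),$$

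$$f(\theta)=\mathcal Du_{\lambda(\theta)}(X(\theta)+y,t-\theta),\qquad\omega(\theta)=\ell^{1/2}\lambda(\theta)^{k-1/2}\Big(\frac{\lambda(\theta)}{m(\theta)}\Big)^{D+1/2}.$$

We have $m(\theta)^2\le m(\tau)^2+\nu(\theta-\tau)$ and $\lambda\le m(\tau)$. It follows that $\lambda(\theta)/m(\theta)\ge\lambda/m(\tau)$, and so $\omega(\theta)\ge\omega(\tau)$.

Next, $f'(\theta)=-\mathcal DN_{\lambda(\theta)}^{Z(\theta)}(X(\theta)+y,t-\theta)$. Lemma 5.1, (5.2), (5.3) and the inequality $\ell\le m(\theta)$ give $\omega(\theta)|f'(\theta)|\le C_1(1+e(\theta))$. Therefore

$$\omega(\tau)|f(\tau)|\le\omega(\tau')|f(\tau')|+C_1\int_\tau^{\tau'}(1+e)\le g(\tau')+C_1\int_\tau^{\tau'}(1+e).$$

Taking the supremum over $y$, $\lambda$ and $k$ proves (5.8).

**Step 3: Interpolation.** We show that, for all $\rho\ge\ell$,

$$\int_{\{\Gamma_\rho\le a\}}E_\rho\,dx\,dt\lesssim L^2a^{2-p}\ell^{ps-1}.\tag{5.9}$$

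Write $\langle\cdot\rangle_R$ for the average over the ball $B(x,R)$ at time $t$, and let $O_R=\langle|u-\langle u\rangle_R|^2\rangle_R^{1/2}$. Take $V=\langle u\rangle_\rho$ in the definition of $E_\rho$ and split the integral into dyadic annuli. Since $|\langle u\rangle_R-\langle u\rangle_{2R}|\lesssim O_{2R}$, we obtain

$$E_\rho^{1/2}\lesssim\sum_{j\ge0}(2^j\rho)^{-1/2}\sum_{i\le j}O_{2^i\rho}\lesssim\sum_{R\in\{\rho,2\rho,4\rho,\dots\}}R^{-1/2}O_R.\tag{5.10}$$

The identity $u-u_R=-2\int_0^R\lambda^2\Delta u_\lambda\,d\lambda/\lambda$ and Poincaré's inequality for $u_R$ give

$$O_R\lesssim\langle c_R^2\rangle_R^{1/2}+\int_0^R\langle c_\lambda^2\rangle_R^{1/2}\frac{d\lambda}\lambda.$$

Let $R\ge\rho$ and $a_R=a(R/\ell)^{1/2}$. If $\Gamma_\rho(x,t)\le a$, then $c_\lambda\le a_R(R/\lambda)^D$ on $B(x,R)$ for all $\lambda\le R$. On that ball, therefore,

$$c_\lambda^2\lesssim\min\{a_R(R/\lambda)^D,1\}^{2-p}\,c_\lambda^p.$$

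By Minkowski's inequality, Fubini's theorem and (5.6),

$$\|O_R1_{\{\Gamma_\rho\le a\}}\|_2\lesssim(a_R^{2-p}R^{ps})^{1/2}+\int_0^R\Big(\min\{a_R(R/\lambda)^D,1\}^{2-p}\lambda^{ps}\Big)^{1/2}\frac{d\lambda}\lambda.$$

Now $ps-D(2-p)=D(\pi-2)$. If $\pi>2$, the first entry of the minimum bounds the integral by $C(a_R^{2-p}R^{ps})^{1/2}$. If $\pi=2$, use the first entry for $\lambda\ge R\min(1,a_R)^{1/D}$ and the second entry below that value. Since $a_R\ge a$, this gives the same bound multiplied by $L$.

In both cases,

$$R^{-1/2}\|O_R1_{\{\Gamma_\rho\le a\}}\|_2\lesssim L\,(a^{2-p}\ell^{ps-1})^{1/2}(R/\ell)^{p(s-1/2)/2}.$$

The last exponent is negative, so summing in (5.10) proves (5.9).

**Step 4: End of the proof of Proposition 5.2.** Let $I'=\int_0^he(\tau)1_{\{g(\tau)\le a\}}\,d\tau$. By (5.4) and (5.9),

$$\int_QI'\lesssim hL^2a^{2-p}\ell^{ps-1}=L^2a(\ell^s/a)^p.$$

Use also (5.4) and (5.7) at $\tau=h$. Markov's inequality shows that, outside a subset of $Q$ of volume at most $C_\delta L^2(\ell^s/a)^p$,

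$$I'\le\delta a\quad\text{and}\quad g(h)\le a/2.$$

It remains to show that $I=I'$ at such points. Take $\delta_0<1/(4C_1)$, and let $\tau_0=\inf\{\tau\ge0:g\le a\text{ on }[\tau,h]\}$. By (5.8),

$$g(\tau_0)\le a/2+C_1(h+I')<a.$$

The function $e$ is bounded. If $\tau_0>0$, then (5.8) with $\tau'=\tau_0$ gives $g<a$ on a left neighbourhood of $\tau_0$, which contradicts the definition of $\tau_0$. Hence $\tau_0=0$ and $I=I'$. This proves Proposition 5.2.

**Step 5: The bias.** Call $(x,t)\in Q$ *good* for $(a,\ell)$ if $I(x,t)\le\delta a$ and $|u_\ell(x,t)-u(x,t)|\le\delta a$. Assume $h\le\delta a$. Since $\|u_\ell-u\|_p\lesssim\ell^s$, the points that are not good have volume at most $C_\delta L^2(\ell^s/a)^p$.

At a good point, (5.5) gives $|Z(\tau)-u(x,t)|\lesssim\delta a$ on $[0,h]$. Let $|V-u(x,t)|_\infty\le2a$, where $|\cdot|_\infty$ is the maximum norm on $\mathbb R^d$. Then

$$|x-\tau V-X(\tau)|\lesssim ah=\ell\le\rho(\tau).$$

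By (5.2) and (5.3),

$$|u_{\rho(\tau)}(x-\tau V,t-\tau)-Z(\tau)|\lesssim\ell\,\big(e(\tau)/\rho(\tau)\big)^{1/2}\le(\ell\,e(\tau))^{1/2}.$$

The average of the right-hand side over $[0,h]$ is at most $(\ell I/h)^{1/2}\le\sqrt\delta\,a$. We fix $\delta\le\min(1,\delta_0)$ so small that, at every good point and for every such $V$,

$$\Big|\frac1h\int_0^hu_{\rho(\tau)}(x-\tau V,t-\tau)\,d\tau-u(x,t)\Big|_\infty\le\frac a4.\tag{5.11}$$

**Step 6: The noise and the iteration.** For $\rho\ge\ell_j$, the periodisation of $G_\rho$ has squared $L^2(\mathbb T^d)$-norm at most $(2/\ell_j)^d$, by Parseval's identity. Each coordinate of $\hat A_j(x,t;V)$ is therefore Gaussian, with variance at most

$$\frac{2^d\varepsilon^2}{h_j\ell_j^d}=\frac{2^d\varepsilon^2a_j^2}{\eta}\le\frac{a_j^2}{32\,\pi\log(1/\varepsilon)}.$$

It deviates from its mean by more than $a_j/4$ with probability at most $2\varepsilon^\pi$.

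Fix $(x,t)$. At most $3^d$ vectors $V\in a_{j+1}\mathbb Z^d$ satisfy $|V-u(x,t)|_\infty\le a_{j+1}$, and they are deterministic. Outside an event of probability $O(J\varepsilon^\pi)$, the noise in $\hat A_j(x,t;V)$ is at most $a_j/4$ in maximum norm, for all these $V$ and all $j<J$.

Let $k\le J$ satisfy $a_k\ge\eta^v$. We have $h_j/a_j=2^{-j(2+1/D)}$ and $v<1/(2D+1)$. Hence $h_j\le\delta a_j$ for all $j\ge k$, when $\varepsilon$ is small.

Suppose that $(x,t)$ is good for every $(a_j,\ell_j)$ with $k\le j<J$, and that the noise bounds hold. We prove by downward induction that

$$|V_j-u(x,t)|_\infty\le a_j,\qquad k\le j\le J.$$

This holds for $j=J$ once $\log(1/\varepsilon)\ge r$. Assume it for $j+1$. Since $V_{j+1}\in a_{j+1}\mathbb Z^d$, (5.11) and the noise bound give $|\hat A_j(x,t;V_{j+1})-u(x,t)|_\infty\le a_j/2$. The vector $V_j$ is obtained by projecting onto the cube $V_{j+1}+[-2a_j,2a_j]^d$ and then rounding. The cube contains $u(x,t)$, so the projection does not increase the error. Rounding adds at most $a_j/2$, which completes the induction.

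We always have $|V_0-V_k|_\infty\le2\sum_{j<k}a_j\le2a_k$. Moreover, $(\ell_j^s/a_j)^p=(\eta^v/a_j)^\pi$. Summing the volumes of the bad sets over $j\ge k$, we obtain

$$\mathbb E\,\big|Q\cap\{|\hat u_\varepsilon-u|_\infty>3a_k\}\big|\lesssim L_\varepsilon^2(\eta^v/a_k)^\pi+J\varepsilon^\pi,\tag{5.12}$$

where $L_\varepsilon=1$ if $\pi>2$ and $L_\varepsilon=\log(1/\varepsilon)$ if $\pi=2$.

The error never exceeds $3a_J$ in maximum norm. Both $J$ and $a_J$ are $O(\log(1/\varepsilon))$, so $a_J^\pi J\varepsilon^\pi=o(\eta^{\pi v})$. Thresholds $b\lesssim\eta^v$ contribute $O(\eta^v)$ to the weak risk. Thus (5.12) gives $\mathcal E_\pi^w(\hat u_\varepsilon)^\pi\lesssim L_\varepsilon^2\eta^{\pi v}$.

Multiplying (5.12) by $a_k^\pi$ and summing over $k$ gives $\mathcal E_\pi(\hat u_\varepsilon)^\pi\lesssim JL_\varepsilon^2\eta^{\pi v}$. $\square$

## 5.2 Proof of Theorem 3.2

Write $H=H^\star$ and $\alpha=\alpha^\star$. From $\alpha=p^\star(s^\star-H)$ and $p^\star/\pi=D/(D+s^\star)$, we get

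$$H+\alpha/\pi=v(H+D).\tag{5.13}$$

**Step 1: A sufficient condition for (2.1).** Let $\ell\le1$ and $\beta\ge s(1)$. Suppose that $u$ vanishes outside a set of volume $\ell^\alpha$ and that, for some $A\le r\ell^H/4$,

$$|u|\le A,\qquad|u(x+y,t)-u(x,t)|\le A(|y|/\ell)^\beta.\tag{5.14}$$

Then $\|u\|_\infty\le r$. By (3.2), for every $p\in[1,\infty]$,

$$\|u(\cdot+y,\cdot)-u\|_p\le4A\ell^{\alpha/p}\min\{1,(|y|/\ell)^\beta\}\le r\ell^{H+\alpha/p}(|y|/\ell)^{s(1/p)}\le r|y|^{s(1/p)}.$$

**Step 2: Elementary eddies in cases (i) and (ii).** We choose a nonzero continuous divergence-free field $U$, compactly supported in $(0,1)^{d+1}$ and uniformly $C^\beta$ in space, with $\beta\ge s(1)$. A *copy* of $U$ is a field

$$aU\Big(\frac{x-x_0}\ell,\frac{t-t_0}h\Big),\qquad h=\ell/a.$$

It is supported in a cell of size $\ell^d\times h$. We need every sum of copies in disjoint cells to satisfy (1.2) and (2.2), with $\nu=0$.

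In case (ii), we use the theorem of Isett and Oh [11]: for every $\beta<1/5$, there is a nonzero weak Euler solution in $C^\beta(\mathbb R^3\times\mathbb R)$ whose velocity and pressure have compact support. We rescale it into the unit cube. Copies are Euler solutions by scaling, and so are sums of copies in disjoint cells.

In case (i), let $\Phi\neq0$ be a smooth steady Euler flow whose velocity and pressure are supported in the unit ball. For $d=2$ take a radial vortex, and for $d=3$ take Gavrilov's solution [7]. Let $0\le\chi\le1/2$ be smooth, nonzero and compactly supported in $(0,1)$. With $x_c$ the centre of the unit cube and $B$ a large constant, put

$$U(x,t)=B\chi(t)\,\Phi\big((x-x_c)/\chi(t)^2\big),$$

and $U=0$ where $\chi=0$. This field is uniformly $C^{1/2}$ in space, and $|\partial_tU|\le CB$.

Let $u$ be a sum of copies in disjoint cells. At each time $u$ is a steady Euler flow, so $F=\partial_tu$. Fix a time and view $u$ on $\mathbb R^d$. It is a sum of fields $A_i\Phi((x-x_i)/L_i)$, supported in disjoint balls $B(x_i,L_i)$. The corresponding part $f_i$ of $F$ is supported in the same ball and satisfies $|f_i|\le CB^{-1}A_i^2/L_i$. It has mean zero, being divergence-free with compact support. Consequently,

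$$|G_\rho*f_i(x)|\le\frac CB\,\frac{A_i^2L_i^d}{(\rho+L_i+|x-x_i|)^D}.$$

Indeed, if $\rho+|x-x_i|\le2L_i$, this follows from the bound on $|f_i|$. Otherwise it follows from the zero mean and the bound $|\nabla G_\rho(z)|\lesssim(\rho+|z|)^{-D}$.

On the other hand, $\min_V\int_{B(0,1)}|\Phi-V|^2>0$. Restricting the integral that defines $E_\rho$ to the disjoint balls gives

$$E_\rho(x,t)\ge c\sum_i\frac{A_i^2L_i^d}{(\rho+L_i+|x-x_i|)^D}.$$

The constants $c$ and $C$ do not depend on $B$. For $B$ large, we get $|F_\rho|\le\Lambda E_\rho$.

**Step 3: Conclusion in cases (i) and (ii).** Define $\ell$ by $\ell^{H+D}=\varepsilon^2\log(1/\varepsilon)$ if $\alpha>0$, and by $\ell^{H+D}=\varepsilon^2$ if $\alpha=0$. Let $a=c_1\ell^H$, where $c_1$ is a small constant.

The set $Q$ contains $n_0=\lfloor1/\ell\rfloor^d\lfloor1/h\rfloor$ disjoint cells. Put $M=\lceil2\ell^{-\alpha}\rceil$ and form $n=\lfloor n_0/M\rfloor$ disjoint groups of $M$ cells. Since $\alpha\le d$ and $h\to0$, we have $n\to\infty$ and $n\ell^dh\asymp\ell^\alpha$.

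For $\sigma\in\{1,\dots,M\}^n$, let $u_\sigma$ have one copy of $U$ in cell $\sigma_i$ of group $i$, for each $i$. Its support has volume at most $\ell^\alpha$, and (5.14) holds with $A=Ca$. Thus $u_\sigma\in\mathcal U$ for small $c_1$. Moreover, after decreasing $c_1$ if necessary,

$$\|u_\sigma\|_2^2=c_1n\,\ell^{H+D}\|U\|_{L^2}^2\le\tfrac1{32}\varepsilon^2n\log M.$$

Choose $c>0$ with $|\{|U|>2c\}|>0$. If $\sigma$ and $\sigma'$ differ in at least $n/8$ coordinates, then $|u_\sigma-u_{\sigma'}|>2ca$ on a set of volume $\gtrsim\ell^\alpha$. Lemma 6.1 gives

$$\mathcal E_\pi^w(\hat u)\gtrsim\ell^{H+\alpha/\pi}$$

for every estimator $\hat u$. We conclude by (5.13).

**Step 4: Case (iii).** Here the eddies are sparse in time. Fix $\beta\in[s(1),1/3)$ and $0<\delta<1-H-\alpha$. Set

$$\ell^{H+4-\delta}=\varepsilon^2,\qquad a=c_1\ell^H,\qquad T=\ell^{1-\delta}/a.$$

Then $T=o(\ell^\alpha)$. Take $\lfloor\ell^\alpha/T\rfloor$ disjoint intervals of length $T$ in $(0,1)$. On each of them, place a time translate of a flow given by Lemma 6.2, with its own choice of signs.

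This defines exact Euler flows $u_\sigma$, indexed by $n\asymp\ell^{\alpha-3}/T$ signs. They satisfy (5.14) with $A=Ca$, so they lie in $\mathcal U$ for small $c_1$. Also

$$\|u_\sigma\|_2^2\lesssim na^2\ell^3T=c_1n\varepsilon^2.$$

Changing a sign changes the field $w_0$ of Lemma 6.2 by at least $3ca$ on a set of volume $\gtrsim\ell^3T$, for some $c>0$. The corrections $w-w_0$ are uniformly $o(a)$. Lemma 6.1 therefore applies with $M=2$, $b=ca$ and $\mu\asymp\ell^\alpha$, and gives

$$\mathcal E^w_\pi(\hat u)\gtrsim\ell^{H+\alpha/\pi}=\varepsilon^{2v(H+4)/(H+4-\delta)}.$$

Since $\delta$ can be taken arbitrarily small, the theorem follows. $\square$

## 5.3 Proof of Theorem 3.5

Taking $p=p^\star$ in Definition 2.1 gives $d-d(H)\ge p^\star(s^\star-H)$. Hence

$$H+\frac{d-d(H)}\pi\ge H+\frac{D(s^\star-H)}{D+s^\star}=v(H+D).$$

By (3.2), $d-d(H^\star)=\alpha^\star$, so (5.13) gives equality at $H^\star$. The last assertion follows from Theorems 3.1 and 3.2. $\square$

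## 5.4 Proof of Corollary 4.1

Take $\pi=2$. By (3.3), the claimed limit equals $1/v-2$. We use the classical link between risk and local entropy [1].

For $\nu=0$, the class is invariant under $u\mapsto-u(x,-t)$. Applying the estimator to the data and to their time reversal, we estimate $u$ on all of $\Omega$. For $0<v'<v$ and small $\varepsilon$, the expected $L^2(\Omega)$-error is at most $\varepsilon^{2v'}$.

Given a small $\delta$, choose $\varepsilon$ with $\varepsilon^{2v'}=\delta/8$. Consider $K$ elements of $\mathcal U$ that lie in a ball of radius $R$ and are pairwise at least $\delta/2$ apart. The estimator identifies each of them with probability at least $1/2$. Fano's inequality then gives

$$\log K\le R^2/\varepsilon^2+2\log2.$$

With $R=2r$, this shows that $\mathcal N(\delta)$ is finite. With $R=\delta$, it shows that $\log\mathcal N(\delta/2)\le\log\mathcal N(\delta)+C\delta^{2-1/v'}$. Summing over dyadic scales gives $\log\mathcal N(\delta)\lesssim\delta^{2-1/v'}$.

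For the converse, Remark 3.3 shows that case (i) or case (iii) applies. Let $v''>v$. The family of Section 5.2 and the code in the proof of Lemma 6.1 give $K\ge M^{n/4}$ elements of $\mathcal U$, pairwise at distance at least $\varepsilon^{2v''}$ for small $\varepsilon$. Their squared norms are at most $\varepsilon^2n\log M/32$. The triangle inequality therefore forces $\log K\ge2\varepsilon^{4v''-2}$. With $\delta=\varepsilon^{2v''}/3$, we get $\log\mathcal N(\delta)\gtrsim\delta^{2-1/v''}$.

Let $v'$ and $v''$ tend to $v$. $\square$

# 6 Appendix

## 6.1 A testing lemma

**Lemma 6.1.** *Let $M\ge2$ and $n\ge16$. Let $u_\sigma\in\mathcal U$, for $\sigma\in\{1,\dots,M\}^n$, satisfy $\|u_\sigma\|_2^2\le\varepsilon^2n\log M/32$. Suppose that*

$$|Q\cap\{|u_\sigma-u_{\sigma'}|>2b\}|>2\mu$$

*whenever $\sigma$ and $\sigma'$ differ in at least $n/8$ coordinates. Then $\mathcal E_\pi^w(\hat u)\ge b(\mu/2)^{1/\pi}$ for every estimator $\hat u$.*

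*Proof.* A Hamming ball of radius $n/8$ has at most $2^{0.55n}M^{n/8}\le M^{3n/4}$ points. Greedy selection therefore gives a code of size $K\ge M^{n/4}$ with pairwise distances at least $n/8$.

At most one codeword $\sigma$ can satisfy $|Q\cap\{|\hat u-u_\sigma|>b\}|\le\mu$, so this condition defines a test. The Kullback–Leibler divergence of the law of the data under $u_\sigma$ from that of pure noise is $\|u_\sigma\|_2^2/(2\varepsilon^2)\le(\log K)/16$. By Fano's inequality [19, Chapter 2], the condition fails under some $u_\sigma$ with probability at least $1-1/16-\log2/\log K\ge1/2$. $\square$

## 6.2 Euler flows near a slowly modulated steady state

Let $d=3$. Rescale and translate Gavrilov's flow $\Phi$ so that its velocity and pressure are supported in a small ball at the centre of the unit cube. Choose a short vector $\xi$ that moves this ball off itself, and put $\Psi=\Phi(\cdot+\xi)-\Phi$. Both $\Psi$ and $-\Psi$ are steady Euler flows. Moreover,

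$$\Psi=\operatorname{div}S,\qquad S=\xi\otimes\bar\Phi+\bar\Phi\otimes\xi,\qquad\bar\Phi=\int_0^1\Phi(\cdot+\tau\xi)\,d\tau,$$

and $S$ is smooth, symmetric and compactly supported in $(0,1)^3$. Let $\chi$ be as in Section 5.2.

**Lemma 6.2.** *Let $0<\beta<1/3$ and $\delta>0$. For $a>0$, $T=\ell^{1-\delta}/a$ and signs $\sigma_i=\pm1$, define on $\mathbb T^3\times\mathbb R$*

$$w_0(x,t)=a\chi(t/T)\sum_{i\in\{0,\dots,\lfloor1/\ell\rfloor-1\}^3}\sigma_i\Psi(x/\ell-i).$$

*For small $\ell$, there is a continuous weak solution $w$ of the unforced Euler equations, supported in $\mathbb T^3\times(0,T)$, such that*

$$\sup|w-w_0|=o(a),\qquad|w(x+y,t)-w(x,t)|\lesssim a(|y|/\ell)^\beta.$$

*These bounds, as $\ell\to0$, are uniform in $a$ and in the signs.*

*Proof.* We first state the Main Lemma of Isett [10]. An Euler–Reynolds flow is a solution of

$$\partial_tw+\operatorname{div}(w\otimes w)+\nabla P=\operatorname{div}R,\qquad\operatorname{div}w=0,$$

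with $R$ symmetric. It has *levels* $(\Xi,e_w,e_R)$, where $\Xi\ge3$ and $e_w\ge e_R>0$, if

$$\sup|\nabla^kw|\le\Xi^ke_w^{1/2}\quad(1\le k\le3),\qquad\sup|\nabla^kR|\le\Xi^ke_R\quad(0\le k\le3).$$

For each $\kappa>0$, there is a constant $C_\kappa$ with the following property. Suppose that $(w,R)$ has these levels and is supported in a given time interval. Let $N\ge\max\{\Xi^\kappa,(e_w/e_R)^{1/2}\}$ and $\hat\Xi=\Xi(e_w/e_R)^{1/2}$. Then there is an Euler–Reynolds flow $(w',R')$ with levels

$$\big(C_\kappa N\Xi,\ (\log\hat\Xi)\,e_R,\ (\log\hat\Xi)^{5/2}(e_we_R)^{1/2}/N\big).$$

It is supported in the $\Xi^{-1}e_w^{-1/2}$-neighbourhood of the interval, and $\sup|w'-w|\le C_\kappa(e_R\log\hat\Xi)^{1/2}$.

The field $w_0$ is an Euler–Reynolds flow with stress

$$R_0=a^2\ell^\delta\chi'(t/T)\sum_i\sigma_iS(x/\ell-i).$$

Since $\beta<1/3$, we can choose $\theta>1$ close to $1$, and then $\gamma>0$, such that

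$$\theta\gamma<(\theta-1)\big(1-\beta(2\theta+1)\big),\qquad2\beta(\theta-1)+\gamma<\delta.\tag{6.1}$$

With $C_0$ a large constant, put

$$\Xi_0=C_0/\ell,\qquad\Xi_{k+1}=\Xi_k^\theta,\qquad e_k=a^2(\Xi_k/\Xi_0)^{-2\beta}.$$

We construct flows $(w_k,R_k)$ with levels $(\Xi_k,e_k,e_{k+1}\Xi_k^{-\gamma})$. For $k=0$, these levels hold for small $\ell$ by the second inequality in (6.1).

For the inductive step, apply the Main Lemma with $\kappa=(\theta-1)/2$ and $N=\Xi_k^{\theta-1}/C_\kappa$. This choice is allowed for small $\ell$, because $(e_w/e_R)^{1/2}=\Xi_k^{\beta(\theta-1)+\gamma/2}$ and $\gamma<\theta-1$. The new frequency level is $\Xi_{k+1}$. The factor $\Xi_k^{-\gamma}$ absorbs the logarithms and constants, so the new velocity level is at most $e_{k+1}$ and

$$\sup|w_{k+1}-w_k|\le e_{k+1}^{1/2}.$$

By the first inequality in (6.1), the new stress level is at most

$$(e_ke_{k+1})^{1/2}\,\Xi_k^{1-\theta}=e_{k+2}\,\Xi_k^{-(\theta-1)(1-\beta(2\theta+1))}\le e_{k+2}\,\Xi_{k+1}^{-\gamma}.$$

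This closes the induction.

The fields $w_k$ converge uniformly and $R_k\to0$ uniformly, so the limit $w$ is a weak Euler solution. Its time support exceeds that of $\chi(\cdot/T)$ by at most $\sum_k\Xi_k^{-1}e_k^{-1/2}\lesssim\ell/a=o(T)$ at each end, and therefore stays in $(0,T)$. We also have $\sup|w-w_k|\lesssim e_{k+1}^{1/2}$, and $e_1^{1/2}=o(a)$.

Finally, if $\Xi_{k+1}^{-1}\le|y|\le\Xi_k^{-1}$, then

$$|w(x+y,t)-w(x,t)|\lesssim|y|\,\Xi_ke_k^{1/2}+e_{k+1}^{1/2}\lesssim a(\Xi_0|y|)^\beta.$$

For $|y|\ge\Xi_0^{-1}$, the same bound follows from $|w|\lesssim a$. $\square$
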